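\documentclass{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{hyperref}

\def\V#1{{\mathbf #1}}
\def\B{\operatorname{B}}
\def\Unif{\operatorname{Unif}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Butterfly permutations from GEPP: a direct proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Gaussian elimination with partial pivoting (GEPP) assigns a permutation to each square matrix. Gunawan, Peca-Medlin and Zhong showed that for a scalar butterfly matrix of order $2^n$ with iid uniform angles, this permutation is uniform on a $2$-Sylow subgroup of $S_{2^n}$ made up of separable permutations. We give a short, self-contained proof. In the left half of a butterfly matrix the rows come in proportional pairs, and elimination preserves these proportions. This fixes the order of the pivots without any knowledge of the triangular factors. When there are no pivot ties, the factors can be read off afterwards. We also use the row pairs to show that, for each order $2^n\ge512$, there is positive probability that the growth factor is not attained in the final factor $U$. This disproves a conjecture of the same authors.
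\end{abstract}

\section{Introduction}\label{sec:intro}

Gaussian elimination with partial pivoting (GEPP) factors a nonsingular $A\in\mathbb R^{N\times N}$ as $PA=LU$, choosing at each step a pivot of largest magnitude in the active column. Write $P=P_{\pi(A)}$, where $P_\pi\V e_j=\V e_{\pi(j)}$, so that row $j$ of $A$ supplies the pivot at step $\pi(A)(j)$. We work in exact arithmetic. Our subject is the law of $\pi(B)$ for a random butterfly matrix $B$, a type of matrix that goes back to Parker \cite{Pa95}.

For simple scalar butterfly matrices, which are Kronecker products of rotations, Peca-Medlin and Trogdon found the GEPP factors in \cite{PT23}, and Peca-Medlin studied the induced permutations in \cite{P24}. The general scalar case is the main structural result of Gunawan, Peca-Medlin and Zhong \cite[Proposition 4 and Theorem 5]{GPZ26}. It appeared earlier, with the same proof, in the preprint \cite{PZ24}.

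That proof reaches the permutation through the full factorization. It factors a $2\times2$ rotation using a sign matrix and a complementary angle, builds candidates for $P$, $L$ and $U$ from Kronecker and block products, and checks that $PB=LU$. A uniqueness theorem \cite[Theorem SM1.4]{PT23} then identifies the candidates with the output of GEPP, and the Subgroup algorithm \cite{DiSh87} gives the law. We replace these steps by one invariant of the elimination and a count.

\subsection{Main results}

\begin{itemize}
\item \emph{A direct proof of uniformity.} A scalar butterfly matrix of order $2^n$ with iid uniform angles induces a uniform element of the $2$-Sylow subgroup $B_n\subset S_{2^n}$ (Theorem~\ref{thm:main}). The proof consists of Lemma~\ref{l:pair}, Proposition~\ref{p:order} and a short induction. It uses no outside results.

\item \emph{The factorization as a by-product.} Recording the pivot rows and columns recovers the formulas of \cite{GPZ26} for $L$ and $U$, under the same assumption of no pivot ties (Corollary~\ref{c:factor}).

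\item \emph{Growth factors.} For iid uniform angles and each order $2^n\ge512$, with positive probability some intermediate entry is larger in magnitude than every entry of $U$ (Proposition~\ref{p:growth}). Hence \cite[Conjecture 2]{GPZ26} is false.
\end{itemize}

The closest precedent for our argument is the computation in \cite{PT23} of the intermediate matrices of $R_\theta\otimes A$, for a rotation $R_\theta$, without pivoting (restated as \cite[Lemma 1]{P24gecp}). Our identity \eqref{eq:pair} is implicit in those formulas for that case. The point here is that this identity alone decides the pivots, whatever the right-hand blocks are. Peca-Medlin and Zhong \cite{PZ27} also run GEPP block by block, on permutation matrices, in order to count cycles.

\subsection{Outline}

Section~\ref{sec:gepp} sets up the elimination and its invariant. Section~\ref{sec:butterfly} proves the main theorem and then the factorization. Section~\ref{sec:growth}, which the main theorem does not need, treats growth factors. Section~\ref{sec:discussion} lists some remaining questions.

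\section{GEPP without row movements}\label{sec:gepp}

We use the familiar description of elimination as repeated subtraction of rank-one matrices (see, e.g., \cite{TT13}). Let $A\in\mathbb R^{N\times N}$ be nonsingular and put $A^{[0]}=A$. At step $k=1,\dots,N$, choose a row $r_k$ that maximizes $|A^{[k-1]}_{ik}|$ over $i$. Let $\V u_k^\top$ be that row, let $\boldsymbol\ell_k$ be column $k$ of $A^{[k-1]}$ divided by the pivot $A^{[k-1]}_{r_kk}$, and set
\begin{equation}\label{eq:step}
A^{[k]}=A^{[k-1]}-\boldsymbol\ell_k\V u_k^\top .
\end{equation}
This is GEPP with the rows left in place. The unused rows receive the usual update, while the pivot row becomes zero and stays zero. Pivots are nonzero because $A$ is nonsingular, so no row is chosen twice. Thus $\pi(A)(r_k)=k$, row $k$ of $U$ is $\V u_k^\top$, and column $k$ of $L$ is $P\boldsymbol\ell_k$.

Call $A$ \emph{tie-free} if it is nonsingular and each maximizer $r_k$ is unique, or equivalently $|L_{ij}|<1$ for all $i>j$. For such matrices the tie-breaking rule plays no role.

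\begin{lemma}\label{l:pair}
If the combination $(\text{row }j)-t\,(\text{row }i)$ of $A$ vanishes in the first $m$ columns, then it is unchanged by the first $m$ steps.
\end{lemma}

\begin{proof}
If it vanishes in column $k$ before step $k$, then $(\boldsymbol\ell_k)_j=t(\boldsymbol\ell_k)_i$, so its two updates in \eqref{eq:step} cancel.
\end{proof}

\section{Butterfly permutations}\label{sec:butterfly}

\subsection{Random butterfly matrices and the group $B_n$}

Let $N=2^n$. The set $\B(N)$ of scalar butterfly matrices is defined by $\B(1)=\{1\}$ and, for $N\ge 2$, consists of the orthogonal matrices
\[
B(\theta,A_1,A_2)=\begin{bmatrix}\cos\theta\,A_1&\sin\theta\,A_2\\-\sin\theta\,A_1&\cos\theta\,A_2\end{bmatrix},\qquad A_1,A_2\in\B(N/2).
\]
The recursion uses $N-1$ angles. As in \cite{GPZ26}, we write $B\sim\B(N,\Sigma_S)$ when they are iid $\Unif([0,2\pi))$.

For $\pi_1,\pi_2\in S_m$, the permutation $\pi_1\oplus\pi_2\in S_{2m}$ acts by $\pi_1$ on the first half of $\{1,\dots,2m\}$ and by $\pi_2$ on the second. Let $\tau\in S_{2m}$ exchange $i$ and $m+i$ for every $i\le m$. Put $B_0=\{1\}$ and
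\begin{equation}\label{eq:group}
B_n=\{(\pi_1\oplus\pi_2)\,\tau^e:\ \pi_1,\pi_2\in B_{n-1},\ e\in\{0,1\}\}\subset S_N .
\end{equation}
Each element comes from exactly one triple $(e,\pi_1,\pi_2)$, since $e$ records whether the halves are exchanged.

This is the classical iterated wreath product $C_2\wr\cdots\wr C_2$ \cite{Kal48}. It is a group because $\tau(\pi_1\oplus\pi_2)=(\pi_2\oplus\pi_1)\tau$. It is a $2$-Sylow subgroup because $|B_n|=2|B_{n-1}|^2=2^{N-1}$ is the largest power of $2$ dividing $N!$. Its elements are separable, since each is the direct sum $\pi_1\oplus\pi_2$ or the skew sum $\pi_2\ominus\pi_1$.

\subsection{Pivot order and uniformity}

\begin{proposition}\label{p:order}
Let $A_1,A_2\in\mathbb R^{m\times m}$ be tie-free, and let $ad\ne bc$ and $|a|\ne|c|$. Then
\[
B=\begin{bmatrix}aA_1&bA_2\\cA_1&dA_2\end{bmatrix}
\]
is tie-free, and $\pi(B)=(\pi(A_1)\oplus\pi(A_2))\,\tau^e$, where $e=0$ if $|a|>|c|$ and $e=1$ otherwise.
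\end{proposition}

\begin{proof}
Exchanging the block rows of the nonsingular matrix $B$ only relabels its rows by $\tau$, so we may assume $|a|>|c|$. With $t=c/a$ and $\delta=d-tb\ne0$,
\begin{equation}\label{eq:pair}
(\text{lower half})-t\,(\text{upper half})=\begin{bmatrix}\V 0&\delta A_2\end{bmatrix}.
\end{equation}
By Lemma~\ref{l:pair}, this stays true through the first $m$ steps. In each of those steps the lower half of the pivot column is therefore $t$ times the upper half, and $|t|<1$ forces the pivot into the upper half. So the block $aA_1$ is eliminated just as it would be alone: the first $m$ pivot rows are those of $A_1$, with no ties. They exhaust the upper half, which is then zero. By \eqref{eq:pair} the lower half is then $[\,\V 0\ \ \delta A_2\,]$, and the last $m$ steps are those of $A_2$.
\end{proof}

\begin{theorem}[\cite{GPZ26,PZ24}]\label{thm:main}
If every angle of $B\in\B(N)$ has $|\cos\theta|\ne|\sin\theta|$, then $B$ is tie-free and $\pi(B)\in B_n$. If $B\sim\B(N,\Sigma_S)$, then $\pi(B)\sim\Unif(B_n)$, under any tie-breaking rule.
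\end{theorem}

\begin{proof}
Both claims are trivial for $n=0$, and we induct on $n$. For $B=B(\theta,A_1,A_2)$, Proposition~\ref{p:order} shows that $B$ is tie-free with
\[
\pi(B)=(\pi(A_1)\oplus\pi(A_2))\,\tau^e\in B_n,
\]
where $e$ is the indicator of $|\sin\theta|>|\cos\theta|$. For iid uniform angles, the condition on the angles holds almost surely. Moreover $e$, $\pi(A_1)$ and $\pi(A_2)$ are independent, $e$ is a fair bit, and each $\pi(A_i)$ is uniform on $B_{n-1}$. So all triples in \eqref{eq:group} are equally likely.
\end{proof}

\subsection{Exact GEPP factorization}

\begin{corollary}\label{c:factor}
In Proposition~\ref{p:order}, let $P_iA_i=L_iU_i$ be the GEPP factorizations. If $|a|>|c|$, then the GEPP factors of $B$ are
\begin{equation}\label{eq:LU}
P=P_1\oplus P_2,\qquad
L=\begin{bmatrix}L_1&\V 0\\ tP_2P_1^\top L_1&L_2\end{bmatrix},\qquad
U=\begin{bmatrix}aU_1&bL_1^{-1}P_1A_2\\ \V 0&\delta U_2\end{bmatrix},
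\end{equation}
where $t=c/a$ and $\delta=d-tb$. If $|a|<|c|$, the same holds with $(a,b)$ and $(c,d)$ exchanged and $P=(P_1\oplus P_2)P_\tau$.
\end{corollary}

\begin{proof}
We record the run just described. The upper half undergoes the row operations of $A_1$, so the first $m$ pivot rows form $L_1^{-1}P_1[\,aA_1\ \ bA_2\,]$. The last $m$ form $[\,\V 0\ \ \delta U_2\,]$. The vectors $\boldsymbol\ell_k$ are the columns of
$\left[\begin{smallmatrix}P_1^\top L_1&\V 0\\ tP_1^\top L_1&P_2^\top L_2\end{smallmatrix}\right]$,
and multiplying by $P$ gives $L$.
\end{proof}

For $B(\theta,A_1,A_2)$, the tuple $(a,b,t,\delta)$ is $(\cos\theta,\sin\theta,-\tan\theta,\sec\theta)$ in the first case. In the second case, after the exchange, it is $(-\sin\theta,\cos\theta,-\cot\theta,\csc\theta)$. This gives \cite[Proposition 4]{GPZ26}.

\section{Growth factors}\label{sec:growth}

The growth factor $\rho(B)$ is the largest magnitude of an entry arising during GEPP, divided by $\|B\|_{\max}=\max_{i,j}|B_{ij}|$. For simple scalar butterfly matrices this largest entry occurs in $U$ \cite{PT23}. It is conjectured in \cite[Conjecture 2]{GPZ26} that the same holds almost surely for $B\sim\B(N,\Sigma_S)$. Lemma~\ref{l:pair} lets us compute an intermediate entry that contradicts this.

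\begin{proposition}\label{p:growth}
Let $B\sim\B(N,\Sigma_S)$ with $N=2^n\ge512$. Then $\rho(B)>\|U\|_{\max}/\|B\|_{\max}$ with positive probability.
\end{proposition}

\begin{proof}
Read the angles modulo $2\pi$. On the open cube $(-\pi/4,\pi/4)^{N-1}$, GEPP has $P=\V I$, and \eqref{eq:LU} holds at every level with $P_i=\V I$. These formulas extend continuously to the closed cube, with nonzero pivots. There they describe elimination without pivoting ($r_k=k$), to which Lemma~\ref{l:pair} applies equally, and all intermediate entries are continuous in the angles. It therefore suffices to find one point of the closed cube at which an intermediate entry exceeds $\|U\|_{\max}$. Since $B(0,B,\V I)=B\oplus\V I$, we may take $N=512$.

Starting from $H_0=G_0=1$, let $H_j=B(\frac\pi4,H_{j-1},H_{j-1})$ and $G_j=B(-\frac\pi4,G_{j-1},\V I)$. Put $H=H_6$ and $G=G_6$, both of order $64$. Every entry in the first column of $G$ is $1/8$. By \eqref{eq:LU}, the lower factor of $H$ has inverse $K=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]^{\otimes6}$, a $0/1$ matrix whose last row is all ones. Define
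\[
C=B\big(\tfrac\pi4,B(\tfrac\pi4,H,\V I),\V I\big),\qquad D=B(\tfrac\pi6,\V I,G)\oplus\V I_{128},\qquad B=B(\tfrac\pi4,C,D).
\]
In blocks of order $64$, the first and sixth block rows of $B$ are
\begin{align*}
X&=\tfrac1{\sqrt8}\begin{bmatrix}H&\V I&\sqrt2\,\V I&\V 0&\sqrt3\,\V I&G&\V 0&\V 0\end{bmatrix},\\
Y&=\tfrac1{\sqrt8}\begin{bmatrix}H&-\V I&\V 0&-\sqrt2\,\V I&-\V I&\sqrt3\,G&\V 0&\V 0\end{bmatrix}.
\end{align*}

We first show that $\|U\|_{\max}=\sqrt8$. The first $64$ rows of $U$ form $KX$. The rows of $K$ have entries in $\{0,1\}$ and Euclidean norm at most $8$, and $H$ and $G$ have unit columns. So the entries of $KX$ are at most $\sqrt8$ in magnitude. Column $321$ is the first column of the block $G$, and $U_{64,321}=\sqrt8$.

For the other rows, note that $A_1$ and $A_2$ in \eqref{eq:LU} are orthogonal. Hence the upper rows of $U$ have the same Euclidean norms as the rows of $U_1$, and the lower rows have $\sec\theta$ times the norms of the rows of $U_2$. By induction, the rows of the upper factor of $G$ have norm at most $\sqrt2$. In our matrix $U$, rows $65$ to $256$ then have norm $\sqrt2$, and rows $257$ to $512$ have norm at most $\sqrt2\cdot\frac2{\sqrt3}\cdot\sqrt2<\sqrt8$.

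Finally, rows $64$ and $384$ of $B$ are the last rows of $X$ and $Y$. They agree in the first $64$ columns, so by Lemma~\ref{l:pair} their difference is unchanged after $63$ steps. At that time row $64$ is row $64$ of $U$. Therefore
\[
B^{[63]}_{384,321}=U_{64,321}+B_{384,321}-B_{64,321}=\sqrt8+\frac{\sqrt3-1}{8\sqrt8}>\|U\|_{\max}.\qedhere
\]
\end{proof}

\section{Discussion and future directions}\label{sec:discussion}

Theorem~\ref{thm:main} depends on having a single ratio $t$ for all row pairs. For the diagonal butterfly matrices of \cite{GPZ26}, each pair has its own angle. Lemma~\ref{l:pair} still applies to every pair, but the pivot search now sees the rows of $A_1$ with unequal weights, so our induction does not carry over.

Proposition~\ref{p:growth} gives no useful estimate of the probability of its event, which may be very small. It is thus consistent with the experiments at order $512$ reported in \cite{GPZ26}. It would be interesting to find the smallest order at which the conjecture fails, and to decide whether the growth factor is attained in $U$ with probability tending to one as $N\to\infty$.

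\end{document}
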